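# Training Data Soft Selection via Power-Law Weights: The Price of Not Knowing the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well independent samples from a drifting distribution can be weighted when the hypothesis space is revealed only afterwards. The model is any minimizer of the weighted zero-one loss. Its risk is compared, multiplicatively, with a benchmark made of the best-in-class risk, the drift, and the estimation error. Suppose that the input distribution is fixed, the labels drift arbitrarily, and the history length $T$ is large enough relative to the VC dimension $d$. We prove that the optimal ratio to the benchmark of the best time window is $2^{\sqrt{\log_2 d}}$, up to powers of $\log T$. If the benchmark may partition the input space and use a separate window in each region, with regional dimensions summing to at most $d$, the optimal ratio is $4^{\sqrt{\log_2 d}}$ in the same sense. Both ratios are attained by weights that decay as a power of the age of a sample and ignore its input and label. The lower bounds cover all data-dependent and randomized methods. For the single-window benchmark, we also determine the optimal trade-off when the input density ratio is bounded.

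**Keywords:** Training data selection; data drift; local drift; power-law weights; minimax lower bounds

## 1. Introduction

When the data distribution changes over time, some old samples help a model and others mislead it. Which ones help can depend on their location, because a drift may affect only part of the input space (Liu et al., 2017; Hinder et al., 2022). Matsuno (2025) formulated this as a soft selection problem with a distinctive constraint: the sample weights are fixed *before* the hypothesis space is given. The constraint reflects pipelines in which data preparation and training are separate steps.

Existing theory does not say what can be achieved under this constraint. Adaptive window methods (Hanneke et al., 2015; Mazzetto and Upfal, 2023) compete with the best window, but they find it by optimizing over the hypothesis space. The method of Matsuno (2025), TSJD, respects the constraint by estimating a joint density ratio. However, its error bound contains a term of order $N^{-1/4}$, where $N$ is the number of recent samples, so the bound does not show that old samples help.

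We determine the price of the constraint for training with the zero-one loss. The optimal method, which we call power-law weighting (PLW), gives the sample of age $s$ the weight $s^{-1-\eta}$. Although it uses only time, it adapts to local drift, because the trained model itself overrules old labels wherever newer ones contradict them.

This paper contributes the following, assuming independent samples and old input densities at most $B$ times the test density.

- We prove a risk bound for PLW that holds for every VC class, every finite partition of the input space, and every choice of one window per region (Theorem 5). To our knowledge, no bound of this generality was known, even for methods that are given the hypothesis space.
- We show that, against the single-window benchmark and for long enough histories, the worst-case guarantee of every selection method is matched by some power law up to logarithmic factors (Theorem 6).
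- For $B=1$ and long enough histories, we identify the optimal ratios as $2^{\sqrt{\log_2 d}}$ for one window and $4^{\sqrt{\log_2 d}}$ for regional windows, up to logarithmic factors (Theorem 7 and Corollary 8).
- We show that the positive result does not extend to excess risk under constant label noise. There, no method that is safe against arbitrary old labels improves on the worst-case rate of the recent samples by more than logarithmic factors (Theorem 16).

All proofs are in the supplementary material that follows the references.

## 2. Preliminary

This section defines the problem and reviews earlier work.

### 2.1. Problem Formulation

Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label set, and $[T]:=\{1,\dots,T\}$. We index samples by **age**, so that $s=1$ is the newest. The dataset consists of independent samples $z_s=(x_s,y_s)\sim p_s$ for $s\in[T]$. The test distribution is $p_{\rm te}$. For a space $\mathcal H$ of classifiers $h:\mathcal X\to\mathcal Y$, let

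$$R(h):=p_{\rm te}(h(x)\ne y),\qquad R^*:=\inf_{h\in\mathcal H}R(h).$$

**Assumption 1 (Overlap of the inputs)** *There is $B\ge1$ such that $p_s(x\in\mathcal A)\le B\,p_{\rm te}(x\in\mathcal A)$ for every $s\in[T]$ and every measurable $\mathcal A\subseteq\mathcal X$.*

The case $B=1$ is pure concept drift. The conditional distributions of the labels are unrestricted.

For a region $\mathcal A\subseteq\mathcal X$, let $\dim(\mathcal H,\mathcal A)$ be the VC dimension of the error sets $\{(x,y):x\in\mathcal A,\ h(x)\ne y\}$, $h\in\mathcal H$, replaced by $1$ if it is $0$. For binary labels, this is the usual VC dimension of $\mathcal H$ on $\mathcal A$. The drift on $\mathcal A$ within a window of length $N$ is

$$\tau_{\mathcal A}(N):=\max_{s\le N}\ \sup_{E\subseteq\mathcal A\times\mathcal Y}|p_s(E)-p_{\rm te}(E)|.$$

**Definition 1 (Selector)** *A selector is a possibly randomized map from the dataset to weights $w\in\mathbb R_{\ge0}^T$. It may know $T$, $B$, and a dimension bound $d$, but not $\mathcal H$ or the distributions. The trained model is*

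$$\widehat h\in\mathop{\arg\min}_{h\in\mathcal H}\sum_{s=1}^Tw_s\,\mathbb I[h(x_s)\ne y_s].\tag{1}$$

*Guarantees must hold however ties in Eq. (1) are broken.*

**Definition 2 (Guarantees and prices)** *Fix $(d,B,T)$ and numbers $K_b,K_v,K\ge1$. Both conditions below range over all distributions satisfying Assumption 1.*

*A selector has the global guarantee $(K_b,K_v)$ if, whenever $\dim(\mathcal H,\mathcal X)\le d$ and $N\in[T]$,*

$$\mathbb ER(\widehat h)\le K_b\big(R^*+\tau_{\mathcal X}(N)\big)+K_v\frac dN.\tag{2}$$

*It has the local guarantee $K$ if, for every $\mathcal H$, every finite partition $\{\mathcal X_j\}$ of $\mathcal X$ whose dimensions $d_j:=\dim(\mathcal H,\mathcal X_j)$ sum to at most $d$, and all $N_j\in[T]$,*

$$\mathbb ER(\widehat h)\le K\Big(R^*+\sum_j\Big[\tau_{\mathcal X_j}(N_j)+\frac{d_j}{N_j}\Big]\Big).\tag{3}$$

*For $\mathcal X=\mathbb R$ and $\mathcal Y=\{\pm1\}$, the price $K_{\rm glo}$ is the infimum of $K$ such that some selector has the global guarantee $(K,K)$. The price $K_{\rm loc}$ is the corresponding infimum for the local guarantee.*

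**Remark 3** *Matsuno (2025) trains with the cross-entropy loss over an arbitrary hypothesis space. For hard classifiers with a fixed amount of label smoothing, that loss is an increasing affine function of the zero-one loss. Eq. (1) is therefore a special case of that problem, and our lower bounds apply to it. Our upper bounds concern Eq. (1) only.*

If the hypothesis space is known, the global price is at most logarithmic. This follows from the idea of Hanneke et al. (2015, Theorem 1), and we include a proof for our setting. Throughout, $c$ and $C$ denote positive absolute constants.

**Proposition 4** *A rule that is also given $\mathcal H$ can choose weights satisfying Eq. (2) with $K_b=K_v=C\ln(3T)$.*

### 2.2. Related Works

**Window Methods.** Helmbold and Long (1994) and Long (1999) established the rate $\sqrt{d\Delta}$ for concepts that drift at a known speed $\Delta$. Hanneke et al. (2015) adapt to unknown drift in the realizable case. Mazzetto and Upfal (2023), Huang and Wang (2025), and Baby et al. (2025) give adaptive excess risk bounds. These adaptive methods evaluate the losses of hypotheses to decide how much history to use.

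**Time-Based Weights.** Gradual forgetting (Koychev, 2000) and polynomial decay (Cohen and Strauss, 2006) are old ideas. Mohri and Muñoz Medina (2012) and Brock and Nagler (2026) analyze weighted training through the effective sample size $\|w\|_1^2/\|w\|_2^2$. For PLW with fixed $\eta$, this quantity stays bounded as $T$ grows, so a different analysis is needed. Ours measures drift only where two hypotheses disagree, in the spirit of Hanneke and Kpotufe (2019).

**Limits of Data Selection.** Minchev et al. (2025) show that sharing one filter for contaminated data among several learners has a cost. Hanneke and Kpotufe (2022) prove limits on adaptation to multiple sources, and Inane et al. (2026) prove limits on finding a good subset of a given size. These works do not treat the prices in Definition 2.

## 3. Proposed Method

Section 3.1 states PLW, and Section 3.2 explains the role of its exponent.

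### 3.1. Algorithm of PLW

> **Algorithm 1** Power-law weighting
>
> **Input:** Number of samples $T$, exponent $\eta>0$
>
> For every age $s\in[T]$, set $w_s\leftarrow s^{-1-\eta}$
>
> **Output:** Sample weights $(w_1,\dots,w_T)$

We use the notation

$$\gamma:=\frac\eta{1+\eta},\qquad\Lambda:=(1+B)^{1/\eta},\qquad L:=\ln(3T),\qquad\ell:=\lceil\log_2d\rceil.$$

### 3.2. Choice of the Exponent

The following heuristic is not used in the proofs. A model with error $\epsilon$ can avoid mistakes on about the newest $d/\epsilon$ samples. On older reliable samples, it pays about $\epsilon$ times their total weight. Samples from before a change at age $N$ can reward it only where it is wrong, so they repay at most $B\epsilon$ times their total weight. Comparing the two sums rules out the model once $\epsilon\gg\Lambda d/N$. This favors a large $\eta$.

In contrast, a small drift $\tau$ produces a first outdated label near age $1/\tau$. That one label can pay for an error of about $d^\gamma\tau$, which favors a small $\eta$. For $B=1$, the two effects roughly balance at $\eta=1/\sqrt{\log_2d}$.

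## 4. Theoretical Analysis

We state the main results first and then the lemmas behind them. All suprema are assumed measurable.

### 4.1. Main Result

**Theorem 5 (Generalization error bound)** *Suppose that Assumption 1 holds, and train $\widehat h$ with PLW for any $\eta>0$. Let $\{\mathcal X_j\}$ be any finite partition of $\mathcal X$, with $d_j:=\dim(\mathcal H,\mathcal X_j)$ and $\bar d:=\sum_jd_j<\infty$. Then, for all $N_j\in[T]$,*

$$\mathbb ER(\widehat h)\le CL^2\,\bar d^{\,\gamma}\Big(R^*+\sum_j\Big[\tau_{\mathcal X_j}(N_j)+\Lambda\frac{d_j^{1-\gamma}}{N_j}\Big]\Big).\tag{4}$$

*In particular, PLW has the global guarantee $(CL^2d^\gamma,CL^2\Lambda)$ and the local guarantee $CL^2d^\gamma\Lambda$.*

The space $\mathcal H$ need not split across the regions. The next theorem shows that no selector achieves a substantially better global trade-off.

**Theorem 6 (Optimality of power laws)** *Let $d\ge2$, $J:=\lceil\ln(1+B)\rceil$, and $T\ge\lceil B\rceil d^{2J+1}$. If a selector on $\mathbb R\times\{\pm1\}$ has the global guarantee $(K_b,K_v)$, then some $\eta>0$ satisfies*

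$$d^{\eta/(1+\eta)}\le CJ\ell^4K_b\qquad\text{and}\qquad(1+B)^{1/\eta}\le CJ\ell^2K_v.\tag{5}$$

**Theorem 7 (Lower bound for local drift)** *Let $d\ge2$, $B=1$, and $T\ge4^{\ell^2}$. If a selector on $\mathbb R\times\{\pm1\}$ has the local guarantee $K$, then $K\ge c\,\ell^{-9}4^{\sqrt\ell}$.*

Both lower bounds use only linear classifiers on a feature map that the selector does not know, and they have $R^*=0$.

**Corollary 8 (Prices)** *Let $b:=\ln(1+B)$, and let $\kappa>0$ solve $\kappa(\kappa+b)=b\ln d$. Under the conditions of Theorem 6,*

$$\frac{c\,e^\kappa}{J\ell^4}\le K_{\rm glo}\le CL^2e^\kappa.$$

*For $B=1$, $e^\kappa$ is within a factor $\sqrt2$ of $2^{\sqrt{\log_2d}}$. Under the conditions of Theorem 7,*

$$c\,\ell^{-9}\,4^{\sqrt{\log_2d}}\le K_{\rm loc}\le CL^2\,4^{\sqrt{\log_2d}}.$$

For $B=1$ and $T=4^{\ell^2}$, both prices grow faster than every power of $\log d$ and more slowly than every power of $d$. Input drift can make the global price polynomial: $B=d-1$ gives $e^\kappa=d^{(\sqrt5-1)/2}$. The logarithmic factors are not optimized, so these conclusions are asymptotic.

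**Remark 9** *For $B=1$, the choice $\eta=1/\sqrt{\log_2T}$ gives Eq. (3) with $K=T^{o(1)}$ for all dimensions at once, since the bound is trivial when $\bar d>T$. For example, take $R^*=0$ and two regions of mass $1/2$, with dimensions $1$ and $\sqrt T$. Reverse the labels in the first region beyond age $\sqrt T$. Then $\tau_{\mathcal X}(N)+d/N\ge1/2$ for every single window $N$, whereas PLW has expected risk at most $T^{-1/2+o(1)}$.*

### 4.2. Generalization Error Bound of PLW

Fix $h^*\in\mathcal H$, a region $\mathcal A$, and a window $N$. Write $pf$ for the expectation of $f$ under $p$, and define

$$f_h(x,y):=\mathbb I[x\in\mathcal A,\ h(x)\ne y],\qquad g_h:=f_h-f_{h^*},$$

$$\epsilon(h):=p_{\rm te}f_h,\qquad\beta:=\epsilon(h^*)+\tau_{\mathcal A}(N).$$

Let $\Pi$ be the growth function of $\{f_h\}$. If $\dim(\mathcal H,\mathcal A)\le d$, the lemma of Sauer (1972) gives $\Pi(n)\le(n+1)^d$ and $\Pi(n)\le(e\max\{1,n/d\})^d$.

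The first lemma is a standard symmetrization bound with an offset (cf. Liang et al., 2015).

**Lemma 10** *For $\alpha\in(0,1/4]$ and $k\in[T]$, let*

$$\Xi_k:=\sup_{h\in\mathcal H}\sum_{s\le k}\big(p_sg_h-\alpha\,p_s|g_h|-g_h(z_s)\big).$$

*Then $\Xi_k\ge0$ and $\mathbb E\exp(\alpha\Xi_k/4)\le\Pi(2k)$.*

The next lemma caps the weights at an age $m$. The cap exists only in the analysis, so it may depend on the sample and on the region.

**Lemma 11** *Suppose that Assumption 1 holds, and set $\alpha:=\min\{\eta,1\}/4$. For a real number $m$ with $2\le m\le N/(2\Lambda)$, let $\omega_s:=\min\{1,(m/s)^{1+\eta}\}$ for $s\le T$, and let $\omega_{T+1}:=0$. Define*

$$\bar\Xi(m):=\sum_{k\le T}(\omega_k-\omega_{k+1})\Xi_k,\qquad F(h):=\sum_{s\le T}\frac{g_h(z_s)}{s^{1+\eta}},\qquad Z(m):=\sum_{s\le m}\frac{f_{h^*}(z_s)}{s^{1+\eta}}.$$

*Then, for every sample and every $h\in\mathcal H$,*

$$\frac{\epsilon(h)}3\le\frac{2\beta}\alpha+\frac{\bar\Xi(m)}m+m^\eta\big(F(h)+Z(m)\big).\tag{6}$$

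For abrupt changes and for drift of bounded speed, Lemma 11 also removes the factors $L^2$ and $d^\gamma$. Let $\operatorname{Log}t:=\max\{1,\ln t\}$.

**Theorem 12** *Suppose that Assumption 1 holds, $\dim(\mathcal H,\mathcal X)\le d$, and $R(h^*)=0$ for some $h^*\in\mathcal H$. If $N\in[T]$ and $\tau_{\mathcal X}(s)\le\Delta s$ for all $s\le N$, then the weights $w_s=s^{-3/2}$ give*

$$\mathbb ER(\widehat h)\le C\Big(\Delta N+(1+B)^2\,\frac{d\operatorname{Log}(N/d)}N\Big).$$

The case $\Delta=0$ covers an abrupt change at an unknown time. For $B=1$, drift speed $\Delta\in(0,1]$, and $T$ large enough, optimizing $N$ gives $\mathcal O\big(\sqrt{d\Delta\operatorname{Log}(1/(d\Delta))}\big)$. This matches the rate of the adaptive algorithm of Hanneke et al. (2015), using one fixed weight vector.

### 4.3. Lower Bounds for Arbitrary Selectors

A **cell model** has $d+2$ cells, each with a nonzero feature $v_c\in\mathbb R^d$. For each age and for the test, it specifies a distribution of a pair $(c,u)$, where $c$ is a cell and $u\in\{\pm1\}$ is a sign. Hypotheses are vectors $\theta$ with $\langle\theta,v_c\rangle\ne0$ for all $c$, and the loss is $\mathbb I[u\langle\theta,v_c\rangle<0]$. Unused cells have zero mass and repeat a used feature.

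We say that $\theta$ *flips* $c$ if $\langle\theta,v_c\rangle<0$. Up to a term independent of $\theta$, its weighted loss is the sum, over flipped cells, of the *votes*

$$G_c:=\sum_sw_su_s\,\mathbb I[c_s=c].$$

For a fixed vector $w$, let $\Phi(w)$ be the expected excess risk of the worst minimizer.

The following lemma removes the dependence of the weights on the data. It uses the familiar device of hiding structure in a domain too large for samples to repeat (cf. Ben-David and Urner, 2012).

**Lemma 13** *For every selector on $\mathbb R\times\{\pm1\}$, there is a random vector $W\in\mathbb R_{\ge0}^T$ such that every cell model yields a learning problem with the following properties.*

1. *The hypotheses are linear classifiers on a feature map, and the cells become regions. The dimension on a union of cells is at most the rank of their features.*
2. *The value $R^*$, Assumption 1, and the drift on each union of cells are preserved.*
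3. *The selector has expected excess risk at least $\frac12\mathbb E\Phi(W)$.*

In the next two lemmas, $\ell\ge10$, the vector $w$ is fixed, and $r\ge d$ is an integer. Let $V(r)$ be the total weight left after deleting the $r$ largest weights. We use two kinds of drifting cells, both with sign $+1$ at test time.

- An **abrupt cell** has parameters $(r,\Gamma)$, where $\Gamma\ge8\ell^2$ is even and $N:=\Gamma r/2\le T$. At test time and at ages up to $N$, it has mass $1/(2r)$ and sign $+1$. At older ages, it has mass $B/(2r)$ and sign $-1$.
- A **persistent cell** with parameter $r$ always has mass $8/r$, and it has sign $-1$ at every training age.

Call $(r,\Gamma)$ *flat* if $V(r)\le e^{-4/\ell}(1+B)V(\Gamma r)$. For an integer $r'\ge r$, call $(r,r')$ *steep* if $V(r)/r\ge16\ell^2d\,V(r')/r'$.

**Lemma 14** *Let $a$ be a persistent cell, or an abrupt cell whose parameters are flat. Then*

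$$\mathbb P\Big(G_a\le-\frac{V(r)}{2\ell r}\Big)\ge\frac1{8\ell}.\tag{7}$$

A **levered model** turns an error on one drifting cell $a$ into errors on many stable cells. Besides $a$, it has $n_g:=\lfloor d/\ell\rfloor$ groups of $\ell$ cells, each always of mass $1/(4r')$ and sign $+1$. A background cell of sign $+1$ takes the remaining mass. With distinct basis vectors $e_0$ and $e_{i,j}$, the features are

$$v_a=e_0,\qquad v_{i,j}=e_{i,j}\quad(j<\ell),\qquad v_{i,\ell}=e_0-\sum_{j<\ell}e_{i,j}.$$

The background has its own basis vector, so the total rank is $n_g(\ell-1)+2\le d-1$.

**Lemma 15** *In a levered model, suppose that $a$ satisfies Eq. (7) and $(r,r')$ is steep. Then $\Phi(w)\ge d/(128\ell^2r')$.*

Weights that decay too slowly therefore fail on abrupt cells, and weights that decay too quickly fail on levered models.

### 4.4. Excess Risk under Label Noise

Theorem 5 multiplies $R^*$, so it is informative when the best-in-class risk is small. The next theorem explains why we do not bound the excess risk instead.

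**Theorem 16** *Let $2\le d\le N\le T$. For every selector on $\mathbb R\times\{\pm1\}$, even one that knows $N$, there is a problem with $B=1$, $\dim(\mathcal H,\mathcal X)\le d$, and the Bayes classifier in $\mathcal H$, for which one of the following holds.*

1. *The labels are noiseless, $p_s=p_{\rm te}$ for all $s\le N$, and $\mathbb ER(\widehat h)-R^*\ge1/4$.*
2. *Each label is reversed with probability $1/4$, $p_s=p_{\rm te}$ for all $s\le T$, and $\mathbb ER(\widehat h)-R^*\ge c\,d/(N\ln^3(3N))$.*

Under such noise, unweighted training on $n$ samples from $p_{\rm te}$ has excess risk $\mathcal O(d\ln(3n)/n)$ (Massart and Nédélec, 2006). Thus a selector that avoids the first case gains at most logarithmic factors over the worst-case rate of its $N$ recent samples, however large $T$ is. This applies to TSJD as well. It does not rule out gains under a correctly specified model of the density ratio.

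## 5. Conclusion

This paper determined, up to logarithmic factors, the price of fixing sample weights before the hypothesis space in zero-one training. Under pure concept drift and for long enough histories, the price is $2^{\sqrt{\log_2d}}$ against the best window and $4^{\sqrt{\log_2d}}$ against the best regional windows. Power-law weights attain both, and inspecting the data does not improve these worst-case orders. The exact logarithmic factors, the local price for $B>1$, and upper bounds for convex surrogate losses remain open.

## Supplementary Material

## A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 10

Taking $h=h^*$ shows that $\Xi_k\ge0$. Let $\lambda:=\alpha/4$, and let $(z_s')$ be an independent copy of the sample. By Jensen's inequality,

$$\mathbb Ee^{\lambda\Xi_k}\le\mathbb E\sup_h\prod_{s\le k}\exp\Big(\lambda\big(g_h(z_s')-\alpha|g_h(z_s')|-g_h(z_s)\big)\Big).$$

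Swapping each pair $(z_s,z_s')$ independently with probability $1/2$ preserves the joint law. Condition on the points, and bound the supremum by a sum over the at most $\Pi(2k)$ patterns of $g_h$. It suffices to show that each factor has average at most $1$ over its swap.

This is clear if the two values of $g_h$ are equal. If they are distinct elements of $\{-1,0,1\}$, the two possible exponents have mean at most $-\lambda\alpha/2$ and differ by at most $4\lambda$. The average is then at most

$$e^{-\lambda\alpha/2}\cosh(2\lambda)\le e^{-\lambda\alpha/2+2\lambda^2}=1.\qquad\blacksquare$$

### A.2. Proof of Lemma 11

Write $\epsilon:=\epsilon(h)$ and $\mu_s:=p_sg_h-\alpha p_s|g_h|$. Using $g_h\ge-f_{h^*}$ and then summation by parts,

$$m^{1+\eta}\big(F(h)+Z(m)\big)\ge\sum_s\omega_sg_h(z_s)\ge\sum_s\omega_s\mu_s-\bar\Xi(m).\tag{8}$$

For $s\le N$, we have $p_sf_h\ge\epsilon-\beta$ and $p_sf_{h^*}\le\beta$. Since $|g_h|\le f_h+f_{h^*}$,

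$$\mu_s\ge(1-\alpha)p_sf_h-(1+\alpha)p_sf_{h^*}\ge(1-\alpha)\epsilon-2\beta.\tag{9}$$

The function $g_h$ vanishes unless $x\in\mathcal A$ and $h(x)\ne h^*(x)$. This set of inputs has test mass at most $\epsilon+\beta$. Assumption 1 therefore gives $\mu_s\ge-(1+\alpha)B(\epsilon+\beta)$ for $s>N$.

Let $\rho:=(m/N)^\eta$, $U_1:=\sum_{s\le N}\omega_s$, and $U_2:=\sum_{s>N}\omega_s$. Comparison with integrals gives

$$m-1+\frac m\eta(1-\rho)\le U_1\le m+\frac m\eta,\qquad U_2\le\frac m\eta\rho.$$

As $\rho\le2^{-\eta}/(1+B)$, we have $B\rho\le2^{-\eta}(1-\rho)$. Also, $\ln\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha}{1-\alpha^2}\le\eta\ln2$. Hence

$$(1+\alpha)BU_2\le(1-\alpha)\frac m\eta(1-\rho).$$

Combining these bounds,

$$\sum_s\omega_s\mu_s\ge(1-\alpha)(m-1)\epsilon-\Big(2m+\frac{3m}\eta\Big)\beta\ge\frac{m\epsilon}3-\frac{2m\beta}\alpha.$$

Substitute this into Eq. (8) and divide by $m$. ∎

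### A.3. Proof of Theorem 5

If $\Lambda\sum_jd_j/N_j\ge1/4$, Eq. (4) is trivial. Otherwise, $m_j:=N_j/(2\Lambda)\ge2$, there are at most $T$ regions, and $2^{1/\eta}\le\Lambda\le T$. The last inequality gives $1/\alpha\le6L$, with $\alpha$ as in Lemma 11.

Fix $h^*\in\mathcal H$. A subscript $j$ denotes a quantity from Section 4.2 for the region $\mathcal X_j$ and window $N_j$. Put

$$Q_j:=16Ld_j/\alpha,\qquad Q:=\sum_jQ_j,\qquad Z_j:=Z_j(N_j).$$

By Lemma 10 and Markov's inequality,

$$\mathbb P(\Xi_{j,k}>Q_j)\le(2T+1)^{d_j}e^{-4Ld_j}\le T^{-3}.$$

Thus, with probability at least $1-1/T$, we have $\Xi_{j,k}\le Q_j$ for all $j$ and $k$. We work on this event. Each $\bar\Xi_j(m)$ is a convex combination of these variables, so it is also at most $Q_j$.

**Step 1: the gain available in each region.** Define

$$Y_j:=m_j^{-\eta}\Big(\frac{2\beta_j}\alpha+\frac{Q_j}{m_j}\Big),\qquad S_j:=F_j(\widehat h)+Z_j+Y_j.$$

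Lemma 11 at $m=m_j$ gives $S_j\ge0$. Since $\widehat h$ minimizes Eq. (1), we have $\sum_jF_j(\widehat h)\le0$. Hence $\sum_jS_j\le\sum_j(Z_j+Y_j)$.

**Step 2: the error in each region.** Take $m:=\min\{m_j,(Q_j/S_j)^{1-\gamma}\}$, with $m=m_j$ if $S_j=0$. Then $m^\eta S_j\le Q_j/m$. If $m\ge2$, Lemma 11 gives

$$\epsilon_j(\widehat h)\le\frac{6\beta_j}\alpha+\frac{6Q_j}m\le\frac{6\beta_j}\alpha+\frac{6Q_j}{m_j}+6Q_j^\gamma S_j^{1-\gamma}.\tag{10}$$

If $m<2$, Eq. (10) holds because $6Q_j/m>1$.

**Step 3: summation.** Hölder's inequality and the subadditivity of $t\mapsto t^{1-\gamma}$ give

$$\sum_jQ_j^\gamma S_j^{1-\gamma}\le Q^\gamma\Big(\sum_jS_j\Big)^{1-\gamma}\le Q^\gamma\sum_j\big(Z_j^{1-\gamma}+Y_j^{1-\gamma}\big).$$

The losses are binary and $(1+\eta)(1-\gamma)=1$, so subadditivity also gives

$$\mathbb EZ_j^{1-\gamma}\le\sum_{s\le N_j}\frac{\beta_j}s\le L\beta_j.$$

Using $t^\gamma u^{1-\gamma}\le t+u$ for $t,u\ge0$, and $Q_j\ge1$,

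$$Y_j^{1-\gamma}\le m_j^{-\gamma}\Big(\frac{2\beta_j}\alpha\Big)^{1-\gamma}+\frac{Q_j^{1-\gamma}}{m_j}\le\frac{2\beta_j}\alpha+\frac{2Q_j^{1-\gamma}}{m_j}.$$

Finally, $\alpha^{-\gamma}\le4e^{1/e}$ implies $Q^\gamma\le CL\bar d^{\,\gamma}$, and

$$Q_j\le Q^\gamma Q_j^{1-\gamma}\le96L^2\bar d^{\,\gamma}d_j^{1-\gamma}.$$

Summing Eq. (10) and taking expectations yields

$$\mathbb ER(\widehat h)\le\frac1T+CL^2\bar d^{\,\gamma}\sum_j\Big(\beta_j+\frac{d_j^{1-\gamma}}{m_j}\Big).$$

The term $1/T$ is absorbed by the last term, and $\sum_j\beta_j=R(h^*)+\sum_j\tau_{\mathcal X_j}(N_j)$. Take the infimum over $h^*$. ∎

### A.4. Proof of Theorem 12

Here $\eta=1/2$, $\alpha=1/8$, and $\beta\le\Delta N$. Put $m:=N/(2(1+B)^2)$. The claim is trivial if $m<2$, so assume $m\ge2$. First,

$$\mathbb EZ(m)\le\Delta\sum_{s\le m}s^{-1/2}\le2\Delta\sqrt m.$$

Write $\ln^+t:=\max\{0,\ln t\}$. Lemma 10 and Jensen's inequality give

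$$\mathbb E\Xi_k\le32d\big(1+\ln^+(2m/d)+\ln^+(k/m)\big).$$

The numbers $\omega_k-\omega_{k+1}$ form a probability distribution on $[T]$ that gives mass at most $m/t$ to $\{k\ge t\}$. Under it, $\ln^+(k/m)$ has mean at most $1$. Hence $\mathbb E\bar\Xi(m)\le96d\operatorname{Log}(N/d)$. Now take expectations in Eq. (6) with $\mathcal A=\mathcal X$, using $F(\widehat h)\le0$. ∎

### A.5. Proof of Proposition 4

Find the longest window of newest samples on which some $h\in\mathcal H$ makes at most $3dL$ mistakes. Give this window weight $1$ and all older samples weight $0$.

Fix $N$ and $h^*$, and take $\mathcal A=\mathcal X$. We may assume $\beta\le1$. Let $k:=\min\{N,\lfloor d/\beta\rfloor\}$, with $k=N$ if $\beta=0$. The number of mistakes of $h^*$ on the newest $k$ samples has mean at most $d$. By Chernoff's bound, it exceeds $3dL$ with probability at most $e^{2d-3dL}\le1/T$.

Outside this event, the chosen window has length at least $k$, so $\widehat h$ makes at most $3dL$ mistakes on those $k$ samples. Eq. (9) with $\alpha=1/4$ gives

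$$k\big(\tfrac34R(\widehat h)-2\beta\big)\le3dL+\Xi_k.$$

The claim follows from $\mathbb E\Xi_k\le16dL$ and $d/k\le d/N+2\beta$. ∎

## B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 13

Let $\mathcal X_0:=[(d+2)T^2]$. Let $W$ be the output of the selector on $T$ distinct, uniformly random points of $\mathcal X_0$ with independent fair labels.

Given a cell model, draw a uniform bijection $\pi:[d+2]\times[T^2]\to\mathcal X_0$ and independent fair signs $\sigma(x)$ for $x\in\mathcal X_0$. To generate a sample, draw $(c,u)$ from the cell model and $i$ uniformly from $[T^2]$, and output

$$x=\pi(c,i),\qquad y=u\,\sigma(x).$$

Use the feature map $\phi(x):=\sigma(x)v_c$. Points outside $\mathcal X_0$ have zero mass and are attached to any one cell, with $\sigma=1$. Since $y\langle\theta,\phi(x)\rangle=u\langle\theta,v_c\rangle$, all losses are preserved. The error sets are homogeneous halfspaces in $y\phi(x)$, which gives the first property. The second holds because $i$ has the same law at every age and at test time.

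With probability at least $1/2$, the indices $i_1,\dots,i_T$ are distinct. This event is independent of $(c_s,u_s)_{s\le T}$. Conditional on it and on $(c_s,u_s)_{s\le T}$, the dataset consists of distinct uniform points with independent fair labels. The weights then have the law of $W$ and are independent of the cells and signs.

The excess risk, averaged over $(\pi,\sigma)$, is therefore at least $\frac12\mathbb E\Phi(W)$. Some fixed $(\pi,\sigma)$ attains at least this average. ∎

### B.2. Proof of Lemma 14

We begin with an elementary bound. Let $\xi_s$, $s\in I$, be independent Bernoulli variables with mean $p$. Let $V_I(j)$ be the weight of $I$ after deleting its $j$ largest weights. For $\delta\in(0,1)$,

$$\mathbb P\Big(\sum_{s\in I}w_s\xi_s<(1-\delta)pV_I(j)\Big)\le\frac1{\delta^2pj}.\tag{11}$$

This is trivial if $V_I(j)=0$. Otherwise, cap the weights at the $j$-th largest value $t>0$. Their total becomes $S=jt+V_I(j)$. The capped random sum has mean $pS$ and variance at most $ptS$, so Chebyshev's inequality gives Eq. (11).

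**Persistent cell.** Use Eq. (11) with $p=8/r$, $j=r$, and $\delta=1/2$. It gives $G_a\le-4V(r)/r$ with probability at least $1/2$.

**Abrupt cell.** Put $\delta:=1/\ell$, and first consider ages $s\le N$. With probability at least $1/2$, none of these samples that is among the $r$ heaviest overall falls in $a$. The other samples of these ages have total weight at most

$$V(r)-V(r+N)\le V(r)-V(2N).$$

By Markov's inequality and independence, the contribution of ages $s\le N$ to $G_a$ is at most $(1+\delta)(V(r)-V(2N))/(2r)$ with probability at least $\frac12\cdot\frac\delta{1+\delta}\ge\frac\delta4$.

For ages $s>N$, apply Eq. (11) with $p=B/(2r)$ and $j=4\ell^2r\le N$. Here $V_I(j)\ge V(N+j)\ge V(2N)$. These ages therefore contribute at most $-(1-\delta)BV(2N)/(2r)$ with probability at least $1/2$.

The two events are independent. On their intersection, flatness and $2N=\Gamma r$ give

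$$2rG_a\le(1+\delta)V(r)-(1-\delta)(1+B)V(2N)\le\big(1+\delta-(1-\delta)e^{4\delta}\big)V(r)\le-\delta V(r).\qquad\blacksquare$$

### B.3. Proof of Lemma 15

In every group, the features sum to $v_a$. A hypothesis that flips $a$ must therefore flip a cell in every group, and its risk is at least $n_g/(4r')$.

Conversely, one can flip exactly $a$ and one prescribed cell per group. Give $a$ the score $\langle\theta,v_a\rangle=-1$, the prescribed cells the score $-\ell$, and all other cells the score $1$. Flipping nothing is also possible, so $R^*=0$.

The $r'$ heaviest samples hit all cells of a given group with probability at most $(r')^\ell(4r')^{-\ell}\le d^{-2}$. Except with probability $n_g/d^2\le1/(32\ell)$, every group thus contains a cell that they miss.

The total weight of the other samples falling in group cells has mean at most $dV(r')/(4r')$. Except with probability $1/(32\ell)$, it is at most

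$$\frac{8\ell dV(r')}{r'}\le\frac{V(r)}{2\ell r},$$

where the inequality is steepness.

Together with Eq. (7), this shows that, with probability at least $1/(16\ell)$, flipping $a$ and one missed cell per group has total vote at most $0$. Every hypothesis that does not flip $a$ has total vote at least $0$. Some minimizer therefore flips $a$, and

$$\Phi(w)\ge\frac1{16\ell}\cdot\frac{n_g}{4r'}\ge\frac d{128\ell^2r'}.\qquad\blacksquare$$

### B.4. Proof of Theorem 6

Let $b:=\ln(1+B)$, and define

$$\Gamma:=2\lceil256J\ell^2K_v\rceil,\qquad M:=\Big\lfloor\frac d{9216J\ell^2K_b}\Big\rfloor,\qquad\eta:=\frac b{\ln\Gamma}.$$

Then $(1+B)^{1/\eta}=\Gamma$, which gives the second inequality in Eq. (5). If $M=0$, the first is trivial. Assume $M\ge1$, so that $\ell\ge10$, and put

$$A:=\frac{16\ell^2d}M\le CJ\ell^4K_b,\qquad b':=b-\frac4\ell,\qquad n:=\Big\lfloor\frac{J\ln M}{\ln\Gamma}\Big\rfloor\le J\ell.$$

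We claim that

$$nb'\le J\ln A.\tag{12}$$

This is clear if $n=0$. Otherwise, $K_v\le\Gamma\le\Gamma^n\le M^J\le d^J$. Let $r_0:=\lceil B\rceil d$, and take $W$ from Lemma 13.

**Flat pairs are rare.** Let $r=r_0\Gamma^i$ with $0\le i<n$. Take $d-1$ abrupt cells with parameters $(r,\Gamma)$ and a background cell of sign $+1$ carrying the remaining mass. Give them distinct basis vectors as features. This model is valid because $r\ge Bd$ and $\Gamma r\le r_0d^J\le T$.

If $(r,\Gamma)$ is flat, the worst minimizer flips each abrupt cell with probability at least $1/(8\ell)$, by Lemma 14. Hence $\Phi\ge d/(32\ell r)$. On the other hand, Eq. (2) with $N=\Gamma r/2$ bounds the expected risk by $2K_vd/(\Gamma r)$. Lemma 13 gives

$$\mathbb P\big((r,\Gamma)\text{ is flat for }W\big)\le\frac{128\ell K_v}\Gamma\le\frac1{4J\ell}.$$

**Steep pairs are rare.** Let $r=r_0M^i$ with $0\le i<J$. Take the levered model with a persistent cell and $r'=Mr$. Since $K_vdr\le r_0d^{2J}\le T$, Eq. (2) with $N=T$ bounds the expected risk by $8K_b/r+K_vd/T\le9K_b/r$. Lemmas 13–15 give

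$$\mathbb P\big((r,Mr)\text{ is steep for }W\big)\le\frac{2304\ell^2K_bM}d\le\frac1{4J}.$$

**Chaining.** By a union bound, some realization of $W$ has none of these flat or steep pairs. For that realization,

$$e^{nb'}V(r_0M^J)\le e^{nb'}V(r_0\Gamma^n)\le V(r_0)<A^JV(r_0M^J).$$

The strict inequality forces $V(r_0M^J)>0$, and Eq. (12) follows.

Let $\eta':=b'/\ln\Gamma$. Eq. (12) and $0<b'\le J$ give $\eta'\ln M\le\ln A+1$. Since $M\ge d/A$,

$$\frac{\eta'}{1+\eta'}\ln d\le\ln A+1.$$

Finally, $b\ge\ln2$ gives $(1-6/\ell)\eta\le\eta'\le\eta$, and hence $\frac\eta{1+\eta}\le\frac{\eta'}{1+\eta'}+\frac6\ell$. Therefore $d^{\eta/(1+\eta)}\le64eA$. ∎

### B.5. Proof of Theorem 7

Since $K\ge1$, we may assume $\ell\ge10$. Put $k_0:=\lceil\log_2(8\ell^2)\rceil$ and $t:=\ell+k_0+1$. Then

$$10\le k_0\le\ell,\qquad16\ell^2d\le2^t\le64\ell^2d.$$

**Step 1: a scale at which both defects occur.** Fix $w$. For an integer $i\ge\ell$, let $k(i)$ be the largest integer $k\in[k_0,\ell]$ such that $(2^i,2^k)$ is flat. If there is none, set $k(i):=k_0-1$.

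Start at $i=\ell$. Whenever some $i'\in[i,i+\ell]$ has $k(i')>k(i)$, move to the first such $i'$. There are fewer than $\ell$ moves. We therefore stop at some $i\le\ell^2$ for which $k:=k(i)$ satisfies $k(i')\le k$ throughout $[i,i+\ell]$.

Let $n:=\lfloor\ell/(k+2)\rfloor$ and $m:=\max\{n-1,0\}$. Then

$$k+m\ge(k+2)+\frac\ell{k+2}-4\ge2\sqrt\ell-4.\tag{13}$$

We claim that $V(2^i)\ge2^mV(2^{i+t-m})$. This is clear if $m=0$. Otherwise $k<\ell$, and no pair $(2^{i'},2^{k+1})$ with $i'\in[i,i+\ell]$ is flat. Applying this $n$ times gives

$$V(2^i)\ge(2e^{-4/\ell})^n\,V(2^{i+n(k+1)})\ge2^{n-1}V(2^{i+t-m}).$$

The last step uses $4n/\ell\le4/11<\ln2$ and $n(k+1)\le\ell-n\le t-m$. This proves the claim, so $(r,r'):=(2^i,2^{i+t-m})$ is steep.

**Step 2: the hard problem.** There are at most $\ell^3$ possible pairs $(i,k)$, and $k$ determines $m$. Fix a pair that Step 1 produces from $W$ with probability at least $\ell^{-3}$.

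Take the levered model with the corresponding $(r,r')$. Its drifting cell is abrupt with parameters $(2^i,2^k)$ if $k\ge k_0$, and persistent otherwise. By Lemmas 13–15, the selector has expected risk at least

$$\frac1{2\ell^3}\cdot\frac d{128\ell^2r'}\ge c\,\ell^{-7}2^{m-i}.\tag{14}$$

It remains to evaluate Eq. (3). The condition on $T$ gives $d/T\le2^{-i-k}$.

If $k\ge k_0$, make the abrupt cell one region, with dimension $1$ and window $2^{i+k-1}$. The rest has dimension at most $d-1$ and, because $B=1$, no drift. Give it window $T$. The bound in Eq. (3) is then at most $3K2^{-i-k}$.

If $k=k_0-1$, use one region with window $T$. The bound is at most $9K2^{-i}\le72\ell^2K2^{-i-k}$.

In both cases, Eqs. (13) and (14) give $K\ge c\,\ell^{-9}4^{\sqrt\ell}$. ∎

### B.6. Proof of Corollary 8

As $\eta$ grows, $d^{\eta/(1+\eta)}$ increases and $(1+B)^{1/\eta}$ decreases. Both equal $e^\kappa$ at $\eta=b/\kappa$, so the minimum over $\eta$ of their maximum is $e^\kappa$. Theorems 5 and 6 now give the bounds on $K_{\rm glo}$. The statement for $B=1$ follows from

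$$\sqrt{b\ln d}-b/2\le\kappa\le\sqrt{b\ln d}.$$

For $K_{\rm loc}$, combine Theorem 7 with Theorem 5 at $\eta=1/\sqrt{\log_2d}$. ∎

### B.7. Proof of Theorem 16

Take $W$ from Lemma 13, and let $S:=\sum_sW_s$.

Suppose first that, with probability at least $1/2$, either $S=0$ or $\sum_{s\le N}W_s<S/2$. Use one cell of mass $1$, with sign $-1$ exactly at ages $s>N$. On this event, a minimizer flips the cell, so $\Phi(W)=1$. Lemma 13 gives the first case.

Otherwise, $\sum_{s\le N}W_s\ge S/2>0$ with probability at least $1/2$. Let $n:=\lfloor\log_2N\rfloor+1$, and let $W_{(r)}$ be the $r$-th largest weight. Splitting the $N$ largest weights into dyadic blocks shows that, on this event, some power of two $r\le N$ satisfies $rW_{(r)}\ge S/(2n)>0$. Fix an $r$ for which this has probability at least $1/(2n)$.

Put $q:=1/(8rn)$. Use $\min\{d-1,1/q\}$ cells of mass $q$ and a background cell, with distinct basis vectors as features. In every cell, at every age and at test time, the sign is $-1$ with probability $1/4$. The cells of mass $q$ have total mass at least $d/(16Nn)$.

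Fix weights satisfying the condition on $r$, and fix one such cell. With probability at least $7rq/32$, exactly one of the $r$ heaviest samples falls in it, and that sample has sign $-1$. Independently, with probability at least $3/4$, the other samples in the cell have total weight less than $4qS\le W_{(r)}$. The vote is therefore negative with probability at least $rq/8=1/(64n)$.

A negative vote flips the cell, which adds half its mass to the excess risk. By Lemma 13, the expected excess risk is at least

$$\frac12\cdot\frac1{2n}\cdot\frac1{64n}\cdot\frac d{32Nn}\ge\frac{c\,d}{N\ln^3(3N)}.\qquad\blacksquare$$
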